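# A SHORT PROOF OF THE RATE OF CONVERGENCE FOR PREDICTIVE DISTRIBUTIONS OF EXCHANGEABLE INDICATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exchangeable indicators $(X_n)$ with de Finetti measure $\pi$ and sample mean $\overline X_n$, let
$$C_n=\sqrt n\,\{\overline X_n-E(X_{n+1}\mid X_1,\ldots,X_n)\}.$$
Berti, Crimaldi, Pratelli and Rigo showed that $C_n$ converges stably if $\pi$ has no singular continuous part, that $C_n\to0$ in every $L^r$ if $\pi$ is absolutely continuous, and that $\sqrt n\,C_n$ converges a.s. if $\pi$ has an almost Lipschitz density. We give an elementary proof of all three statements, based on differentiating the binomial likelihood and integrating by parts. In the third case, the proof also identifies the limit and gives convergence in $L^1$. The same computation shows that $C_n\to0$ in every $L^r$ for a certain singular continuous $\pi$.

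*Mathematics Subject Classification.* 60G09, 60F05, 62F15.

*Key words and phrases.* Exchangeability – Integration by parts – Predictive distribution – Stable convergence.

## 1. Introduction and motivations

How far is the observed frequency of an exchangeable sequence of events from the conditional probability of the next event? Let $X_1,X_2,\ldots$ be the indicators of the events, defined on $(\Omega,\mathcal A,P)$, and put
$$\mathcal G_n=\sigma(X_1,\ldots,X_n),\qquad \overline X_n=\frac1n\sum_{i=1}^nX_i,\qquad C_n=\sqrt n\,\{\overline X_n-E(X_{n+1}\mid\mathcal G_n)\}.$$
The answer involves the law $\pi$ of $V=\limsup_n\overline X_n$. Write $\Delta$ for the countable set of atoms of $\pi$ and $\lambda$ for Lebesgue measure on $(0,1)$. The main result of Berti, Crimaldi, Pratelli and Rigo [1, Theorems 2 and 4] has three parts.

**(a)** If $\pi$ has no singular continuous part, then $C_n$ converges stably to
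$$M=I_{\{V\notin\Delta\}}\,\delta_0+I_{\{V\in\Delta\}}\,\mathcal N(0,V-V^2),$$
where $\mathcal N$ denotes the Gaussian law and $\mathcal N(0,0)=\delta_0$.

**(b)** If $\pi\ll\lambda$, then $E|C_n|^r\to0$ for all $r>0$.

**(c)** If $\pi$ has a density $g$ which is *almost Lipschitz*, meaning that $g(v)v^a(1-v)^b$ is Lipschitz on $(0,1)$ for some $a,b<1$, then $\sqrt n\,C_n$ converges a.s. to a real random variable.

The aim of this note is to prove (a)–(c) directly.

In [1], parts (a) and (b) are deduced by truncation from a limit theorem for the conditional law of $\sqrt n(\overline X_n-V)$. That theorem rests on an a.s. conditional central limit theorem for Pólya urns and on Blackwell–Dubins merging. The simplest earlier proof we know is the later one by the same authors [2, Theorems 1–2 and Corollaries 4–5]. It transfers convergence from a Ferguson–Dirichlet reference law by a change of measure, first for bounded densities and then in general. Discrete $\pi$ are treated by truncation, and the mixed case is left to standard arguments. For (c), both papers bound a (sub)martingale in $L^1$ through second moment estimates under the reference law, and neither identifies the limit.

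Our proof needs no reference law, no truncation and no reduction to pure types. Its starting point is the identity
$$v(1-v)\,\frac{d}{dv}\big\{v^s(1-v)^{n-s}\big\}=(s-nv)\,v^s(1-v)^{n-s}.\tag{1}$$
Integrating (1) by parts over an interval disposes of the absolutely continuous part of $\pi$, as in the usual proof of the Riemann–Lebesgue lemma. The atoms are handled together by one application of the Cauchy–Schwarz inequality. Under the hypothesis of (c), integrating (1) by parts against $g$ gives the exact formula
$$\sqrt n\,C_n=E(D\mid\mathcal G_n)$$
with $D$ an explicit integrable function of $V$, and (c) follows at once.

Three remarks on sources and scope close this section.

(i) Two ideas are kept from [1] and [2]: the representation (2) below, and the use of the martingales $P(V=v\mid\mathcal G_n)$ at the atoms.

(ii) Identity (1) is the classical formula for the binomial score. Integrating a score by parts against a prior is also classical. It underlies the linear posterior means of Diaconis and Ylvisaker [3], the van Trees inequality [5], and the comparison of posteriors by Ley, Reinert and Swan [8]. For additive noise, the analogous contrast between discrete and absolutely continuous priors was studied by Wu and Verdú [10].

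(iii) Besides basic measure theory, the proof of (a)–(c) uses only de Finetti's theorem, the central limit theorem for coin tossing, martingale convergence and Hoeffding's inequality. The auxiliary Theorem 1 of [1] and the extensions in its Section 4 are neither used nor reproved.

## 2. Stable convergence

Let $N$ be a random probability measure on $\mathbb R$, and write $N(f)=\int f\,dN$. Real random variables $Z_n$ *converge stably* to $N$ if
$$E\{I_H\,f(Z_n)\}\to E\{I_H\,N(f)\}$$
for every $H\in\mathcal A$ and every bounded continuous $f$. By Slutsky's lemma under $P(\cdot\mid H)$, the limit is unchanged if we add to $Z_n$ a sequence tending to $0$ in probability.

We need only the coin tossing case of Rényi's central limit theorem [9]. The standard proof is included for completeness.

**Lemma 1.** *Let $Q$ be a probability on $\mathcal A$ under which the indicators $X_n$ are i.i.d. with mean $v$. Then $Z_n=\sqrt n(\overline X_n-v)$ converges stably to $\mathcal N(0,v-v^2)$ under $Q$.*

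*Proof.* Fix a bounded continuous $f$ and let $T_n=f(Z_n)-\mathcal N(0,v-v^2)(f)$. Deleting the first $m$ summands of $Z_n=n^{-1/2}\sum_{i\le n}(X_i-v)$ changes it by at most $m/\sqrt n$ and makes it independent of $\mathcal G_m$. So the central limit theorem gives $E_Q(YT_n)\to0$ for every bounded $\mathcal G_m$-measurable $Y$. For $H\in\mathcal A$, let $h_n=Q(H\mid\mathcal G_n)$. Then
$$|E_Q(I_HT_n)|=|E_Q(h_nT_n)|\le|E_Q(h_mT_n)|+2\sup|f|\;E_Q|h_n-h_m|.$$
The martingale $(h_n)$ converges in $L^1(Q)$, so it suffices to let $n\to\infty$ and then $m\to\infty$. □

## 3. Main results

By de Finetti's theorem, conditionally on $V$ the $X_n$ are i.i.d. with mean $V$. Hence $E(X_{n+1}\mid\mathcal G_n)=E(V\mid\mathcal G_n)$, that is,
$$C_n=E(W_n\mid\mathcal G_n),\qquad\text{where } W_n=\sqrt n\,(\overline X_n-V).\tag{2}$$
Also, $E(W_n^2\mid V)=V(1-V)$, and Hoeffding's inequality [6] gives $P(|W_n|>t\mid V)\le2e^{-2t^2}$ for $t>0$. Thus, for any $\pi$,
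$$EW_n^2\le\tfrac14\qquad\text{and}\qquad\sup_nE|W_n|^r<\infty\quad\text{for all }r>0.\tag{3}$$

The first theorem contains (a) and (b).

**Theorem 2.** *Suppose $\pi$ has no singular continuous part. Then*
$$E\,\big|C_n-I_{\{V\in\Delta\}}W_n\big|^r\to0\quad\text{for all }r>0,\tag{4}$$
*and $C_n\to M$ stably. In particular, if $\pi\ll\lambda$, then $E|C_n|^r\to0$ for all $r>0$.*

To prove it, we test $W_n$ against functions of the data. Given $Y=y(X_1,\ldots,X_n)$, define the polynomials
$$q(v)=\sum_x y(x)\,v^s(1-v)^{n-s},\qquad\psi(v)=\sum_x y(x)\,\frac{s-nv}{\sqrt n}\,v^s(1-v)^{n-s},$$
where $x$ ranges over $\{0,1\}^n$ and $s=\sum_ix_i$. Then
$$q(V)=E(Y\mid V)\qquad\text{and}\qquad\psi(V)=E(YW_n\mid V).$$

**Lemma 3.** *One has $\sqrt n\,\psi(v)=v(1-v)\,q'(v)$. If $|y|\le1$, then*
$$|\psi|\le\frac12\ \text{ on }[0,1]\qquad\text{and}\qquad\Big|\int_\alpha^\beta\psi(v)\,dv\Big|\le\frac1{\sqrt n}\quad\text{for }0\le\alpha\le\beta\le1.$$

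*Proof.* For the identity, multiply (1) by $y(x)$ and sum over $x$. Now let $|y|\le1$. On $[0,1]$ we have $|q|\le1$ and, by Cauchy–Schwarz, $|\psi(v)|\le\sqrt{v(1-v)}\le\frac12$. Finally,
$$\sqrt n\int_\alpha^\beta\psi(v)\,dv=\Big[v(1-v)q(v)\Big]_\alpha^\beta-\int_\alpha^\beta(1-2v)\,q(v)\,dv,$$
and each of the two terms on the right is at most $\frac12$ in absolute value. □

*Proof of Theorem 2.* Let $A=\{V\in\Delta\}$ and $A_v=\{V=v\}$. By (2), and since $|W_n|\le\sqrt n$,
$$C_n-I_AW_n=K_n+\sum_{v\in\Delta}K_{n,v},$$
where
$$K_n=E(I_{A^c}W_n\mid\mathcal G_n),\qquad K_{n,v}=E(I_{A_v}W_n\mid\mathcal G_n)-I_{A_v}W_n.$$

*The absolutely continuous part.* By hypothesis, the restriction of $\pi$ to $\Delta^c$ has a density $g\in L^1(\lambda)$. Let $\psi_n$ be the polynomial $\psi$ associated with $Y_n=\operatorname{sign}K_n$. By Lemma 3, for any step function $h$,
$$E|K_n|=E(I_{A^c}Y_nW_n)=\int\psi_n\,g\,d\lambda\le\Big|\int\psi_n\,h\,d\lambda\Big|+\frac12\int|g-h|\,d\lambda,$$
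and the first term on the right tends to $0$. Step functions are dense in $L^1(\lambda)$, so $E|K_n|\to0$.

*The atoms.* For $v\in\Delta$, let $p_{n,v}=P(A_v\mid\mathcal G_n)$ and $Z_{n,v}=\sqrt n(\overline X_n-v)$. Since $Z_{n,v}$ is $\mathcal G_n$-measurable and equals $W_n$ on $A_v$, we have $K_{n,v}=Z_{n,v}(p_{n,v}-I_{A_v})$. Conditioning on $\mathcal G_n$ gives
$$E|K_{n,v}|=2E\{|Z_{n,v}|\,p_{n,v}(1-p_{n,v})\}=2E\{|W_n|\,I_{A_v}(1-p_{n,v})\}.$$
Let $U_n=\sum_{v\in\Delta}I_{A_v}(1-p_{n,v})$. The $A_v$ are disjoint and belong to $\sigma(X_1,X_2,\ldots)$. Therefore $0\le U_n\le1$, and $U_n\to0$ a.s. by martingale convergence. By Cauchy–Schwarz and (3),
$$\sum_{v\in\Delta}E|K_{n,v}|=2E(|W_n|\,U_n)\le\sqrt{EU_n^2}\to0.$$

*Conclusion.* We have shown that $C_n-I_AW_n\to0$ in $L^1$. By (2) and (3), this sequence is bounded in $L^r$ for every finite $r\ge1$, so (4) follows.

Next, fix $H\in\mathcal A$ and a bounded continuous $f$. For each $v\in\Delta$, Lemma 1 applies to $Q=P(\cdot\mid A_v)$. Hence
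$$\begin{aligned}E\{I_Hf(I_AW_n)\}&=f(0)\,P(H\cap A^c)+\sum_{v\in\Delta}E\{I_{H\cap A_v}f(Z_{n,v})\}\\&\to f(0)\,P(H\cap A^c)+\sum_{v\in\Delta}P(H\cap A_v)\,\mathcal N(0,v-v^2)(f)=E\{I_HM(f)\}.\end{aligned}$$
The limit passes through the sum because the term indexed by $v$ is bounded by $P(A_v)\sup|f|$. Thus $I_AW_n\to M$ stably, and by (4) so does $C_n$. □

We now turn to (c). Here one can integrate by parts against the density itself.

**Theorem 4.** *Suppose $\pi$ has a density $g$ such that $F(v)=v(1-v)g(v)$ extends to an absolutely continuous function on $[0,1]$ with $F(0)=F(1)=0$. This holds whenever $g$ is almost Lipschitz. Then $D=-F'(V)/g(V)$ is integrable and*
$$\sqrt n\,C_n=E(D\mid\mathcal G_n)\to D\quad\text{a.s. and in }L^1.$$

*Proof.* Suppose first that $h(v)=g(v)v^a(1-v)^b$ is Lipschitz, with $a,b<1$. Then $h$ has a Lipschitz extension to $[0,1]$. So $F(v)=h(v)\,v^{1-a}(1-v)^{1-b}$ is a product of absolutely continuous functions on $[0,1]$, and it vanishes at both endpoints.

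Now take any $g$ as in the statement. The variable $D$ is a.s. well defined, because $\pi\ll\lambda$ and $g(V)>0$ a.s. Moreover, $E|D|\le\int|F'|\,d\lambda<\infty$. Every zero of $g$ in $(0,1)$ is a minimum point of $F$, so $F'=0$ a.e. on $\{g=0\}$. For any $Y=y(X_1,\ldots,X_n)$, Lemma 3 therefore gives
$$\sqrt n\,E(YW_n)=\int F\,q'\,d\lambda=-\int F'\,q\,d\lambda=E\{q(V)\,D\}=E(YD).$$
By (2), this says that $\sqrt n\,C_n=E(D\mid\mathcal G_n)$. Since $D$ is a function of $(X_1,X_2,\ldots)$, martingale convergence completes the proof. □

For instance, if $\pi$ is a beta law with parameters $u,w>0$, then $D=(u+w)V-u$. This agrees with the familiar rule $E(X_{n+1}\mid\mathcal G_n)=(u+n\overline X_n)/(u+w+n)$.

## 4. Miscellaneous results

The proof of (a)–(c) is complete. This section records a by-product of Lemma 3.

**4.1. A singular continuous prior.** It is conjectured in [1], and after Corollary 4 of [2], that $C_n$ has a non-null stable limit when $\pi$ is singular continuous. This fails for some such $\pi$. The idea of the example comes from Freedman and Pitman [4], who found a singular prior for coin tossing whose posterior is asymptotically normal.

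**Proposition 5.** *Let $\pi$ be the law of $\sum_{j\ge1}\xi_j2^{-j}$, where the $\xi_j$ are independent indicators with means $\frac12+\epsilon_j$ and $\epsilon_j=1/(4\sqrt j)$. Then $\pi$ is singular continuous and $E|C_n|^r\to0$ for all $r>0$.*

*Proof.* Each value of each digit has probability at most $\frac34$, so $\pi$ has no atoms. By Kakutani's theorem [7], a product of Bernoulli laws with means $\frac12+\epsilon_j\in(0,1)$ is singular with respect to fair coin tossing when $\sum_j\epsilon_j^2=\infty$. Hence $\pi\perp\lambda$.

Let $\psi_n$ be associated with $Y=\operatorname{sign}C_n$, so that $E|C_n|=\int\psi_n\,d\pi$. By (1), for $0<v<1$,
$$\sqrt n\,\psi_n'(v)=\sum_xy(x)\Big\{\frac{(s-nv)^2}{v(1-v)}-n\Big\}v^s(1-v)^{n-s}.$$
The binomial variance is $nv(1-v)$, so $|\psi_n'|\le2\sqrt n$.

Let $\pi_j$ be the law obtained by replacing all digits after the $j$-th with independent fair ones. It is a mixture of uniform laws on intervals of length $2^{-j}$. Fix an integer $k\ge1$. For $n\ge4^k$, let $m$ be the integer with $2^m\le\sqrt n<2^{m+1}$. Then
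$$\begin{aligned}\Big|\int\psi_n\,d\pi_{m-k}\Big|&\le\frac{2^{m-k}}{\sqrt n}\le2^{-k},\\ \Big|\int\psi_n\,d\pi_{m+k}-\int\psi_n\,d\pi_{m-k}\Big|&\le\sum_{m-k<j\le m+k}\epsilon_j,\\ \Big|\int\psi_n\,d\pi-\int\psi_n\,d\pi_{m+k}\Big|&\le2\sqrt n\;2^{-m-k}\le4\cdot2^{-k}.\end{aligned}$$
The first line follows from Lemma 3. The second holds because $|\psi_n|\le\frac12$ and $\xi_j$ can be coupled with a fair digit so that they differ with probability $\epsilon_j$. The third uses the bound on $\psi_n'$.

For fixed $k$, the sum in the second line tends to $0$ as $n\to\infty$. Hence $\limsup_nE|C_n|\le5\cdot2^{-k}$ for every $k$, and so $E|C_n|\to0$. The other moments follow from (2) and (3). □

## References

[1] Berti P., Crimaldi I., Pratelli L. and Rigo P., Rate of convergence for predictive distributions of exchangeable indicators, *preprint*.

[2] Berti P., Crimaldi I., Pratelli L. and Rigo P. (2009) Rate of convergence of predictive distributions for dependent data, *Bernoulli*, 15, 1351-1367.

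[3] Diaconis P. and Ylvisaker D. (1979) Conjugate priors for exponential families, *Ann. Statist.*, 7, 269-281.

[4] Freedman D. and Pitman J. (1990) A measure which is singular and uniformly locally uniform, *Proc. Amer. Math. Soc.*, 108, 371-381.

[5] Gill R.D. and Levit B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, 1, 59-79.

[6] Hoeffding W. (1963) Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, 58, 13-30.

[7] Kakutani S. (1948) On equivalence of infinite product measures, *Ann. of Math.*, 49, 214-224.

[8] Ley C., Reinert G. and Swan Y. (2015) Distances between nested densities and a measure of the impact of the prior in Bayesian statistics, arXiv:1510.05826.

[9] Rényi A. (1958) On mixing sequences of sets, *Acta Math. Acad. Sci. Hungar.*, 9, 215-228.

[10] Wu Y. and Verdú S. (2011) MMSE dimension, *IEEE Trans. Inform. Theory*, 57, 4857-4879.
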